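# Two Classes at a Time: A Short Identifiability Proof for the DeepDINA Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeepDINA is a cognitive diagnostic model with several layers of binary latent attributes, each linked to the next by a conjunctive rule. Theorem 1 of Gu (2024) states that the model is strictly identifiable if and only if each of its unknown **Q**-matrices satisfies three conditions, called C-R-D. The published proof rests on the one-layer theorem of Gu and Xu (2021). We give a short proof that uses no earlier identifiability result. We assume known layer sizes, no zero rows in the **Q**-matrices, and parameters in the interior of their ranges. For each attribute, one signed weight reduces the model to two latent classes, and the item parameters are then the roots of a quadratic. This proves sufficiency at every depth. We prove necessity for each layer whose latent distribution is left unrestricted, which includes the deepest layer. Necessity for the other layers of the full model is false, and we give a counterexample at every depth of two or more.

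**Keywords**: Cognitive Diagnostic Model; DeepDINA; Identifiability; Latent class model; **Q**-matrix.

## 1 Introduction

Cognitive Diagnostic Models (CDMs) explain item responses by binary latent attributes. In the DINA model (Junker and Sijtsma, 2001), a subject has a high success probability on an item when they hold every attribute it requires, and a low one otherwise. The requirements are recorded in a binary **Q**-matrix. Gu (2024) stacked such models to obtain DeepDINA, in which each attribute layer plays the role of responses for the layer above.

The central identifiability result for DeepDINA is Theorem 1 of Gu (2024). It states that all **Q**-matrices and continuous parameters are identifiable exactly when every **Q**-matrix meets the conditions of completeness, repeated measurement and distinctness (C-R-D). Its proof is a brief induction over layers, and the difficulty lies in the one-layer theorem of Gu and Xu (2021) that the induction invokes. That theorem is delicate for two reasons. Each attribute may have only one pure item, and the competing **Q**-matrix is arbitrary.

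This paper makes three contributions, under the standing assumptions of Section 2.2. *First*, we prove the one-layer theorem from scratch. Its sufficiency half takes about a page and uses one determinant identity and one family of weights. *Second*, we deduce the sufficiency half of the DeepDINA theorem at full strength. We also prove its necessity half in the layerwise sense that the original argument supports, with the distribution of the layer in question treated as free. *Third*, we show that necessity cannot be proved in its literal form: there are strictly identifiable DeepDINA models whose bottom **Q**-matrix violates C-R-D.

Section 2 reviews earlier proofs and fixes the model. Section 3 states the results and explains the argument, and Section 4 concludes. Complete proofs are in the Supplement that follows the references.

## 2 DINA and DeepDINA Models

### 2.1 Existing Approaches to Identifiability

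Much of the identifiability theory of DINA uses moments of shifted responses, $\mathbb E\prod_j(R_j-t_j)$, with shifts chosen to remove unwanted latent classes (Liu et al., 2013; Xu and Zhang, 2016; Xu, 2017). Gu and Xu (2019) showed that C-R-D is necessary and sufficient when **Q** is known. Gu and Xu (2021) extended this to unknown **Q**, and theirs is the closest earlier proof. It first shows that the competing matrix has a triangular block. It then recovers slipping parameters, guessing parameters and entries of **Q** in separate stages, with different moments for each.

We take three ideas from these papers: shifted responses, ordering the attributes by their columns in **Q**, and the intermediate goal of a triangular block. Finding two-class parameters as roots of a determinant is classical (Anderson, 1954; Lazarsfeld and Henry, 1968). The induction over layers is due to Gu and Dunson (2023) and Gu (2024). Our contribution is a single weight per attribute that produces the triangular block and then reduces *both* competing models to two classes. The separate recovery stages are thereby replaced by one comparison of roots and a count.

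Other methods address different conditions. Gu (2025) identifies the graph by tensor unfolding when each attribute has two pure items. Lin and Xu (2026) use Hasse diagrams to obtain conditions that do not require pure items.

### 2.2 The Model and Its Parameter Space

Write $[K]=\{1,\dots,K\}$, and identify an attribute profile with the set $\alpha\subseteq[K]$ of attributes it holds. Given a binary $J\times K$ matrix $\mathbf Q$, let $S_j=\{k:q_{j,k}=1\}$. In the DINA model $(\mathbf Q,\boldsymbol g,\boldsymbol c,\boldsymbol p)$, the profile $\mathbf A$ equals $\alpha$ with probability $p_\alpha$. Given $\mathbf A=\alpha$, the binary responses $R_1,\dots,R_J$ are independent with means

$$
\theta_j(\alpha)=g_j+(c_j-g_j)\,\xi_j(\alpha),\qquad \xi_j(\alpha)=\mathbb 1(S_j\subseteq\alpha). \tag{1}
$$

Here $g_j$ is the guessing parameter and $1-c_j$ is the slipping parameter. Item $j$ is *pure* for attribute $k$ if $S_j=\{k\}$.

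A DeepDINA model of depth $D$ has binary layers $\mathbf A^{(0)}=\mathbf R,\mathbf A^{(1)},\dots,\mathbf A^{(D)}$ of sizes $K_0=J,K_1,\dots,K_D$. The deepest layer has a distribution $\boldsymbol\pi$. For $d=D,\dots,1$, the layer $\mathbf A^{(d-1)}$ is drawn from $\mathbf A^{(d)}$ by rule (1), with parameters $(\mathbf Q^{(d)},\boldsymbol g^{(d)},\boldsymbol c^{(d)})$. Our standing assumptions are

$$
\text{no }\mathbf Q^{(d)}\text{ has a zero row},\qquad 0<g^{(d)}_j<c^{(d)}_j<1,\qquad \pi_\alpha>0\ \text{ for all }\alpha. \tag{2}
$$

The inequalities $g<c$ and $\pi_\alpha>0$ are explicit in Gu (2024), and the other restrictions are implicit there. A zero row would remove $g_j$ from the likelihood. Noise-free latent layers could make two attributes equal almost surely, so that an item could not be assigned to one rather than the other. Under (2), every profile in every layer has positive probability.

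## 3 Identifiability Theory of DeepDINA

**Definition 1** (Strict Identifiability). *The DeepDINA model with matrices $\mathbf Q^{(1)},\dots,\mathbf Q^{(D)}$ is strictly identifiable if the following holds for all parameters satisfying* (2). *Every DeepDINA model with the same layer sizes and the same distribution of $\mathbf R$, whatever its **Q**-matrices, agrees with the given model after the variables within each latent layer are relabeled.*

For a matrix $\mathbf Q$ with $K$ columns, the C-R-D conditions are:

- **(C)** Every attribute has a pure item. Thus, after reordering rows, $\mathbf Q=[\mathbf I_K,(\mathbf Q^*)^\top]^\top$.
- **(R)** Every attribute is required by at least three items.
- **(D)** The $K$ columns of $\mathbf Q^*$ are distinct.

### 3.1 Sharp Identifiability Result for One Layer

The following is the theorem of Gu and Xu (2021), for which we give a new proof.

**Proposition 1** (DINA). *Let $\mathbf Q$ be a binary $J\times K$ matrix with no zero row.*

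*(a) Suppose that $\mathbf Q$ satisfies C-R-D, that $g_j<c_j$ for all $j$, and that $p_\alpha>0$ for all $\alpha$. Let $(\bar{\mathbf Q},\bar{\boldsymbol g},\bar{\boldsymbol c},\bar{\boldsymbol p})$ be any DINA model with $K$ attributes and $\bar g_j<\bar c_j$ for all $j$; zero rows and zero proportions are allowed in this model. If the two models give the same distribution of $\mathbf R$, then they agree after a relabeling of attributes.*

*(b) If $\mathbf Q$ violates C-R-D, then infinitely many triples $(\boldsymbol g,\boldsymbol c,\boldsymbol p)$ with $0<g_j<c_j<1$ and $p_\alpha>0$ give, with this $\mathbf Q$, one common distribution of $\mathbf R$.*

The idea behind (a) is as follows. A factor $R_j-g_j$ gives weight zero to every true profile that lacks a requirement of item $j$. A factor $R_j-\bar g_j$ does the same in the competing model. For each attribute $h$ we multiply factors of both kinds, so that only the true profiles $[K]$ and $[K]\setminus\{h\}$ survive. Passing through $h=1,\dots,K$ shows that each pure item brings a new attribute into the competing model. Passing back through $h=K,\dots,1$, the same weights leave at most two profiles in the competing model too, and the parameters can be read off.

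### 3.2 Strict Identifiability Result for DeepDINA

The *depth-$d$ truncation* of a DeepDINA model is the model with matrices $\mathbf Q^{(1)},\dots,\mathbf Q^{(d)}$ in which $\mathbf A^{(d)}$ may have any positive distribution. The depth-$D$ truncation is the model itself.

**Theorem 1** (DeepDINA). *Consider a DeepDINA model of any depth $D\ge1$ under* (2).

*(a) If every $\mathbf Q^{(d)}$ satisfies C-R-D, then the model is strictly identifiable.*

*(b) If $\mathbf Q^{(d)}$ violates C-R-D, then the depth-$d$ truncation is not strictly identifiable. In particular, the full model is not strictly identifiable if $\mathbf Q^{(D)}$ violates C-R-D.*

*Hence all of $\mathbf Q^{(1)},\dots,\mathbf Q^{(D)}$ satisfy C-R-D if and only if all $D$ truncations are strictly identifiable.*

Part (a) is the sufficiency statement of Gu (2024). Part (b) is what the necessity argument there establishes, since that argument varies the distribution of $\mathbf A^{(d)}$ as a free parameter. For $d<D$, the varied distribution need not be one that the deeper layers can generate.

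### 3.3 Failure of Necessity Below the Deepest Layer

The next result shows that this gap cannot be closed.

**Theorem 2** (Two Items Can Suffice). *Let $D\ge2$ and assume* (2). *If $\mathbf Q^{(1)}=[\mathbf I_{K_1},\mathbf I_{K_1}]^\top$ and $\mathbf Q^{(2)},\dots,\mathbf Q^{(D)}$ satisfy C-R-D, then the DeepDINA model is strictly identifiable, although $\mathbf Q^{(1)}$ violates (R).*

**Example 1.** Take $\mathbf Q^{(1)}=[\mathbf I_6,\mathbf I_6]^\top$ and $\mathbf Q^{(2)}=[\mathbf I_2,\mathbf I_2,\mathbf I_2]^\top$. This is a ladder-shaped model with $(J,K_1,K_2)=(12,6,2)$. It is strictly identifiable by Theorem 2, contrary to the literal "only if" of Theorem 1 in Gu (2024). Further layers of three pure children per attribute give such an example at every depth $D\ge 2$.

**Remark 1.** The mechanism behind Theorem 2 is known. Two pure items per attribute suffice when each attribute is dependent on the others; see Gu and Xu (2021, Theorem 2 and Remark 2) and the "blessing of dependence" in Gu (2022). Our observation is that a C-R-D layer above forces this dependence at *every* parameter value. The proof in the Supplement does not use those results.

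## 4 Discussion

We have given an elementary proof that C-R-D suffices to identify DeepDINA, and that it is necessary for any layer with an unrestricted latent distribution. Replacing every binary variable by its complement turns DeepDINO, the disjunctive counterpart, into DeepDINA with the same **Q**-matrices. The results therefore hold for that model as well.

We have not treated the main-effect and all-effect models of Theorems 2 and 3 in Gu (2024). We also leave open the exact conditions for strict identifiability of the full DeepDINA model. By Theorem 2, a deeper layer can relax what is required of the layer below it.

# Supplement

## S.1 Proofs of the Identifiability Results

Write $\delta_j=c_j-g_j$. Bars denote quantities of the competing model.

All the sufficiency arguments use one identity. Let $a\ne b$ be items, and let $W$ be a function of the responses to the other items. Define

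$$
\Delta_{ab}(W)=\mathbb E[W]\,\mathbb E[WR_aR_b]-\mathbb E[WR_a]\,\mathbb E[WR_b],
\qquad w(\alpha)=p_\alpha\,\mathbb E[W\mid \mathbf A=\alpha].
$$

By conditional independence, the four expectations in $\Delta_{ab}(W)$ are $\sum w$, $\sum w\theta_a\theta_b$, $\sum w\theta_a$ and $\sum w\theta_b$. Expanding the right-hand side below therefore gives

$$
\Delta_{ab}(W)=\frac12\sum_{\alpha,\beta}w(\alpha)w(\beta)\,\{\theta_a(\alpha)-\theta_a(\beta)\}\{\theta_b(\alpha)-\theta_b(\beta)\}. \tag{S.1}
$$

The weights $w(\alpha)$ may have either sign. The left-hand side depends only on the distribution of $\mathbf R$, so it may be evaluated in either model.

*Proof of Proposition 1(a).* Using (C), number the items and attributes so that $S_k=\{k\}$ for $k\in[K]$ and the column sums of $\mathbf Q^*$ are nonincreasing. Then, for attributes $k\neq h$,

$$
\text{some item } j>h \text{ requires } k \text{ but not } h. \tag{S.2}
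$$

For $k>h$, take $j=k$. For $k<h$, column $k$ of $\mathbf Q^*$ differs from column $h$ by (D) and has at least as many ones. It therefore has a one in a row where column $h$ has a zero.

Also, since $S_j\ne\varnothing$ and $p_\varnothing>0$, we have $c_j>\mathbb E R_j\ge\bar g_j$ for every $j$.

**Step 1: one weight per attribute.** For $h\in[K]$, put

$$
W_h=\prod_{k<h}(R_k-\bar g_k)\prod_{j>h:\ h\notin S_j}(R_j-g_j).
$$

This product has one factor for each item that does not require $h$. Consider its weights $w_h(\alpha)$ in the true model. If $\alpha$ lacks some $k\ne h$, then by (S.2) a factor of the second product has conditional mean zero, so $w_h(\alpha)=0$. At the two remaining profiles, $[K]$ and $[K]\setminus\{h\}$, each factor has conditional mean $c_k-\bar g_k>0$ or $c_j-g_j>0$, so $w_h(\alpha)>0$.

Hence, for distinct items $a,b$ that require $h$, (S.1) gives

$$
\Delta_{ab}(W_h)=w_h([K])\,w_h([K]\setminus\{h\})\,\delta_a\delta_b>0. \tag{S.3}
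$$

If $j$ is a third item requiring $h$, an extra factor $R_j-t$ multiplies the two weights by $c_j-t$ and $g_j-t$. Thus

$$
\Delta_{ab}\big(W_h(R_j-t)\big)=\Delta_{ab}(W_h)\,(g_j-t)(c_j-t)\qquad\text{for all real }t. \tag{S.4}
$$

**Step 2: each pure item brings a new attribute.** Let $U_h=\bar S_1\cup\dots\cup\bar S_h$, with $U_0=\varnothing$. In the competing model, the first product in $W_h$ forces $\bar w_h(\alpha)=0$ unless $\alpha\supseteq U_{h-1}$.

Suppose that $\bar S_h\subseteq U_{h-1}$. Then $\bar\theta_h$ is constant on the support of $\bar w_h$. For a second item $b$ with $h\in S_b$, (S.1) gives $\Delta_{hb}(W_h)=0$, contradicting (S.3). So $U_0\subsetneq U_1\subsetneq\dots\subsetneq U_K\subseteq[K]$, which forces

$$
|U_h|=h\qquad\text{for all }h\in[K]. \tag{S.5}
$$

Relabel the competing attributes so that $U_h\setminus U_{h-1}=\{h\}$. Then $h\in\bar S_h$ for every $h$.

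**Step 3: comparing roots.** We show for $h=K,K-1,\dots,1$ that

$$
h\in S_j\quad\Longrightarrow\quad h\in\bar S_j,\quad \bar g_j=g_j,\quad \bar c_j=c_j. \tag{S.6}
$$

Assume (S.6) for all larger attributes. In particular $\bar g_k=g_k$ for $h<k\le K$, so $W_h$ contains the factor $R_k-\bar g_k$ for every $k\in[K]\setminus\{h\}$. Since $k\in\bar S_k$, the competing weights $\bar w_h$ also vanish outside $[K]$ and $[K]\setminus\{h\}$.

Let $h\in S_j$, and use (R) to choose two further items $a,b$ that require $h$. Put $x=\bar\theta_j([K]\setminus\{h\})$, so that $x\le\bar c_j$. Evaluating (S.1) in the competing model gives

$$
\Delta_{ab}\big(W_h(R_j-t)\big)=\Delta_{ab}(W_h)\,(x-t)(\bar c_j-t).
$$

By (S.3) and (S.4), the roots $x\le\bar c_j$ are the same as the roots $g_j<c_j$. Hence $x=g_j$ and $\bar c_j=c_j$. Now $x<\bar c_j$, which by (1) means that $h\in\bar S_j$ and $x=\bar g_j$. This proves (S.6).

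**Step 4: counting.** Every $S_j$ is nonempty, so (S.6) gives $\bar{\boldsymbol g}=\boldsymbol g$, $\bar{\boldsymbol c}=\boldsymbol c$, and $S_j\subseteq\bar S_j$ for all $j$. For each $T\subseteq[J]$, the identity

$$
\mathbb E\prod_{j\in T}\frac{R_j-g_j}{\delta_j}=\mathbb P\big(\xi_j(\mathbf A)=1\text{ for all }j\in T\big) \tag{S.7}
$$

holds in both models. By inclusion–exclusion, the vector $\boldsymbol\xi(\mathbf A)=(\xi_j(\mathbf A))_{j\in[J]}$ has the same distribution as $\bar{\boldsymbol\xi}(\bar{\mathbf A})$.

The map $\boldsymbol\xi$ is injective by (C), so this distribution has $2^K$ atoms. Therefore $\bar{\boldsymbol\xi}$ is also injective, with the same image. Counting the atoms whose $j$th coordinate is one gives $2^{K-|S_j|}=2^{K-|\bar S_j|}$, and so $\bar S_j=S_j$. Finally, $\bar{\boldsymbol\xi}=\boldsymbol\xi$ is injective, so $\bar{\boldsymbol p}=\boldsymbol p$. □

*Proof of Proposition 1(b).* Start from uniform $\boldsymbol p$ and $(g_j,c_j)=(1/4,3/4)$ for all $j$. In each case below we give a curve through this point along which the distribution of $\mathbf R$ is constant. Parameters that are not mentioned stay fixed. Near the starting point, all the required strict inequalities hold. When (C) holds, item $k$ denotes the chosen pure item of attribute $k$.

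*Case 1: (C) fails.* If attribute $k$ has no pure item, then $\boldsymbol\xi(\varnothing)=\boldsymbol\xi(\{k\})$. Move probability between these two profiles.

*Case 2: (C) holds and (R) fails.* Some attribute $k$ is required only by item $k$ and at most one other item $j$. Let $A_k$ be Bernoulli$(u)$, independent of the other attributes, and condition on those attributes. The remaining items are then independent of $(R_k,R_j)$, and their distribution does not involve $u$. The distribution of the binary pair $(R_k,R_j)$ is determined by

$$
\mathbb E(c_k-R_k)=(1-u)\delta_k,\qquad
\mathbb E(R_j-g_j)=u\,\delta_j\,\eta,\qquad
\mathbb E(c_k-R_k)(R_j-g_j)=0,
$$

where $\eta$ indicates that the other requirements of item $j$ are met. Vary $u$ near $1/2$, adjusting $g_k$ and $c_j$ to keep $(1-u)\delta_k$ and $u\delta_j$ constant. If there is no item $j$, only the first equation is needed.

*Case 3: (C) holds and (D) fails.* Let columns $k\ne l$ of $\mathbf Q^*$ be equal. All items other than $k$ and $l$ depend on $(A_k,A_l)$ only through the product $A_kA_l$. Keep $(A_k,A_l)$ independent of the other attributes, with probabilities $u_{rs}=\mathbb P(A_k=r,A_l=s)$. It suffices to preserve the joint distribution of $(A_kA_l,R_k,R_l)$.

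On the event $A_kA_l=1$, this distribution is preserved by fixing $u_{11}=1/4$, $c_k$ and $c_l$. On the event $A_kA_l=0$, it is determined by the integrals over that event of $1$, $c_k-R_k$, $c_l-R_l$ and $(c_k-R_k)(c_l-R_l)$. These are

$$
u_{00}+u_{01}+u_{10},\qquad \delta_k(u_{00}+u_{01}),\qquad \delta_l(u_{00}+u_{10}),\qquad \delta_k\delta_l\,u_{00}.
$$

Take $(x,y)$ near $(1,1)$ on the curve $(2-x)(2-y)=1$. Change $g_k$ and $g_l$ so that $\delta_k=1/(2x)$ and $\delta_l=1/(2y)$, and set

$$
u_{00}=\frac{xy}{4},\qquad u_{01}=\frac{x(2-y)}{4},\qquad u_{10}=\frac{y(2-x)}{4}.
$$

The four integrals equal $3/4$, $1/4$, $1/4$ and $1/16$ all along the curve. □

*Proof of Theorem 1.* (a) The pair $(\mathbf R,\mathbf A^{(1)})$ follows a DINA model, and its proportions are positive by (2). By Proposition 1(a), after the competing first latent layer is relabeled, the two models share $\mathbf Q^{(1)}$, $\boldsymbol g^{(1)}$, $\boldsymbol c^{(1)}$ and the distribution of $\mathbf A^{(1)}$. Apply the same argument to $(\mathbf A^{(1)},\mathbf A^{(2)})$, and continue upward. The last application also identifies $\boldsymbol\pi$.

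(b) Apply Proposition 1(b) to $(\mathbf A^{(d-1)},\mathbf A^{(d)})$, keeping the parameters of all lower layers fixed. Infinitely many parameter values of the depth-$d$ truncation give the same distribution of $\mathbf A^{(d-1)}$, and hence of $\mathbf R$. There are only finitely many relabelings, so the truncation is not strictly identifiable.

The final equivalence follows by applying (a) to each truncation and combining with (b). □

*Proof of Theorem 2.* Write $K=K_1$, and omit the superscript on bottom-layer quantities. Items $k$ and $K+k$ are the two pure items of attribute $k$.

The derivation of (S.5) used only (C), (D), positive proportions and two items per attribute, so it applies here. Since $\mathbf Q^*=\mathbf I_K$, it applies with the attributes in any order and with either item of each pair placed in the identity block. Taking $h=1$ shows that every $\bar S_j$ is a singleton. Taking $h=K$ shows that any choice of one item from each pair gives $K$ different singletons. Relabel so that $\bar S_k=\{k\}$ for $k\in[K]$. Exchanging item $k$ for item $K+k$ then gives $\bar S_{K+k}=\{k\}$. Hence $\bar{\mathbf Q}=\mathbf Q$.

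We next show that each $A_k$ is positively correlated with some other $A_l$. Choose a parent $m$ of $A_k$ in the second latent layer. By (C) and (R) for $\mathbf Q^{(2)}$, there is another child $A_l$ of $m$ such that one of $A_k,A_l$ has $m$ as its only parent. The events $\{\xi^{(2)}_k=1\}$ and $\{\xi^{(2)}_l=1\}$ are then nested, and both have probability in $(0,1)$. Therefore

$$
\operatorname{Cov}(A_k,A_l)=\delta^{(2)}_k\delta^{(2)}_l\operatorname{Cov}\big(\xi^{(2)}_k,\xi^{(2)}_l\big)>0.
$$

Let $j$ and $a$ be the two items of attribute $k$, in either order, and let $b$ be an item of attribute $l$. Then $\Delta_{ab}(1)=\operatorname{Cov}(R_a,R_b)=\delta_a\delta_b\operatorname{Cov}(A_k,A_l)>0$. In (S.1) with $W=R_j-t$, only pairs of profiles that differ in attribute $k$ contribute. For these pairs, $w(\alpha)w(\beta)=p_\alpha p_\beta(g_j-t)(c_j-t)$. Thus

$$
\Delta_{ab}(R_j-t)=\Delta_{ab}(1)\,(g_j-t)(c_j-t).
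$$

The same formula holds in the competing model, because $\bar{\mathbf Q}=\mathbf Q$. Comparing roots gives $\bar g_j=g_j$ and $\bar c_j=c_j$ for every item. By (S.7), the two models then give the same distribution of $\mathbf A^{(1)}$. Theorem 1(a), applied with $\mathbf A^{(1)}$ as the observed layer, identifies all remaining parameters. □
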